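# Which Divergence Matrices Can Time Series Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft-DTW divergence is a smoothed and debiased version of dynamic time warping (DTW). Its theory has so far centered on one question about two series: is it non-negative? Nearest neighbor search and clustering depend instead on the matrix of divergences among many series. We ask which matrices can occur. For the standard costs that make the divergence valid, we show that at temperature $\gamma$ the closure of this set is exactly $\gamma$ times the set of Bhattacharyya distance matrices of probability distributions. Binary series of equal length suffice. Moreover, the matrices at finitely many temperatures can be prescribed independently, so the divergence at one temperature places no constraint on its value at another. We deduce the optimal triangle inequality: two series within $t$ of a third have a divergence bounded in terms of $t$ and $\gamma$ if and only if $t<\frac{\gamma}{2}\log 2$.

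## 1 Introduction

DTW compares two time series through their cheapest monotone alignment (Sakoe and Chiba, 1978). Soft-DTW replaces the minimum by a soft minimum at temperature $\gamma$ (Cuturi and Blondel, 2017). Up to a factor $-\gamma$, it is the logarithm of the global alignment kernel (Cuturi et al., 2007). Blondel et al. (2021) removed its bias by subtracting self-comparison terms. They derived non-negativity of the resulting soft-DTW divergence from positive definiteness of the kernel, introduced sharp and mean-cost variants, and used them for classification with $\gamma$ chosen by cross-validation. Recently, Cho and Jang (2026) showed that the soft-DTW and sharp divergences can be negative under the squared Euclidean cost.

In this paper, we ask for all the constraints that the divergence imposes on a finite collection of series. To our knowledge, this question has not been considered. One might expect many constraints, since the divergence comes from a rigid sum over monotone paths and is analytic in $\gamma$. We show that there is just one: the normalized kernel matrix is completely positive. Equivalently, the divergence is a multiple of a Bhattacharyya distance. Our main result is that binary series approximate every such matrix, independently at any finite number of temperatures. The proof uses a phase transition in the distribution over alignments, in which a pattern shared by two series is either aligned with its copy or missed entirely.

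We recall definitions in §2 and state the characterization in §3. In §4, we apply it to triangle inequalities, to the choice of temperature and to the kernel. Proofs are collected in the appendix.

## 2 Background

### 2.1 Soft-DTW and its divergences

**Definitions.** Let $c$ be a finite, non-negative, symmetric cost on a set $\mathcal X$, with $c(x,x)=0$. An alignment of $X\in\mathcal X^m$ and $Y\in\mathcal X^n$ is a path $A$ of cells from $(1,1)$ to $(m,n)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is $c(A)=\sum_{(i,j)\in A}c(x_i,y_j)$, and DTW is the minimum of $c(A)$. The global alignment kernel and the soft-DTW divergence are

$$
K_\gamma(X,Y)=\sum_A e^{-c(A)/\gamma},\qquad
D_\gamma(X,Y)=-\gamma\log\frac{K_\gamma(X,Y)}{\sqrt{K_\gamma(X,X)K_\gamma(Y,Y)}} .
$$

Thus $D_\gamma(X,Y)=F(X,Y)-\frac12F(X,X)-\frac12F(Y,Y)$ with $F=-\gamma\log K_\gamma$. The *sharp divergence* takes for $F$ the mean of $c(A)$ under the Gibbs weights $e^{-c(A)/\gamma}/K_\gamma$. The *mean-cost divergence* takes the mean under uniform weights.

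**Attainable matrices.** Let $\mathcal H_N$ be the space of real symmetric $N\times N$ matrices with zero diagonal. We call $\Delta\in\mathcal H_N$ *attainable* by a divergence $D$ if it is a limit of matrices $(D(X_a,X_b))_{a,b\in[N]}$. Here $X_1,\dots,X_N$ have a common length, which may grow along the sequence.

### 2.2 Stuttering

Let $r=2^{-1/2}$ and

$$
\kappa_\gamma(x,y)=\frac{2}{1+e^{c(x,y)/\gamma}} .
$$

A *stuttering* $\tilde X$ of $X$ replaces each entry, independently, by $t\ge1$ copies with probability $(1-r)r^{t-1}$. The expansion of Cuturi et al. (2007) can be written, for independent stutterings, as

$$
K_\gamma(X,Y)=(1+\sqrt2)^{m+n}\;\mathbb E\Big[\mathbf 1\{|\tilde X|=|\tilde Y|\}\prod_{t}\kappa_\gamma(\tilde x_t,\tilde y_t)\Big]. \tag{1}
$$

Indeed, two stutterings of the same length $T$ amount to an alignment with a positive multiplicity on each cell, the multiplicities summing to $T$. This pair has probability $(\sqrt2-1)^{m+n}2^{-T}$. Summing over the multiplicity of a cell gives $\sum_{t\ge1}(\kappa_\gamma/2)^t=e^{-c/\gamma}$.

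By (1), $K_\gamma$ is positive definite (p.d.) whenever $\kappa_\gamma$ is. Cho and Jang (2026) attribute the converse to Tanaka (2026).

### 2.3 Bhattacharyya matrices

The Bhattacharyya (1943) distance between probability densities is $B(P,P')=-\log\int\sqrt{PP'}$. A matrix is *completely positive* if it is a finite sum of matrices $\nu\nu^\top$ with $\nu\ge0$ entrywise. These matrices form a closed cone (Berman and Shaked-Monderer, 2003). Approximating by simple functions, we see that they are exactly the Gram matrices of non-negative $L^2$ functions. The finite matrices $(B(P_a,P_b))_{a,b\in[N]}$ therefore form the closed set

$$
\mathcal B_N=\{\Delta\in\mathcal H_N:\ (e^{-\Delta_{ab}})_{a,b}\text{ is completely positive}\}.
$$

We call a kernel $\kappa$ completely positive if $\kappa(x,y)=\int\psi_x\psi_y$ for some non-negative functions $\psi_x$ on a $\sigma$-finite measure space.

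## 3 Attainable matrices

We first bound the set of attainable matrices from above, and then show that the bound is reached. Table 1 summarizes the results.

**Table 1.** Attainable matrices (Corollary 1 and Proposition 3).

| Divergence | Cost | Attainable matrices |
|---|---|---|
| Soft-DTW divergence | any nonzero cost on two values | $\gamma\mathcal B_N$ |
| Soft-DTW divergence | Euclidean norm, or matched log cost | $\gamma\mathcal B_N$ |
| Soft-DTW or sharp divergence | squared Euclidean | all of $\mathcal H_N$ |
| DTW | squared Euclidean | entrywise non-negative matrices in $\mathcal H_N$ |
| Mean-cost divergence | squared Euclidean | squared Euclidean distance matrices |

**A necessary condition.** For the usual valid costs, the divergence is a Bhattacharyya distance.

> **Proposition 1 (Bhattacharyya representation).** If $\kappa_\gamma$ is completely positive, there are probability densities $P_X$ such that $D_\gamma(X,Y)=\gamma B(P_X,P_Y)$ for all series $X,Y$, of any lengths. The hypothesis holds for:
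>
> 1. any cost on a two-point set, at every $\gamma$;
> 2. the cost $\|x-y\|_2$ on $\mathbb R^d$, at every $\gamma$;
> 3. the matched log cost $\delta+\gamma\log(2-e^{-\delta/\gamma})$, where $\delta=\frac12\|x-y\|_2^2$.

We prove this in Appendix A.1. Item 2 with $d=1$ and item 3 with $\gamma=1$ are the two costs in Proposition 3 of Blondel et al. (2021). Matching the log cost to the temperature matters, since otherwise $D_\gamma$ can be negative (Cho and Jang, 2026, Corollary 1).

**Universality.** The following converse is our main result. It requires nothing of the cost beyond one nonzero value.

> **Proposition 2 (Universality).** Let $0$ and $1$ denote two points with $c(0,1)>0$. Let $\gamma_1,\dots,\gamma_J>0$ be distinct, let $\Delta^{1},\dots,\Delta^{J}\in\mathcal B_N$, and let $\varepsilon>0$. Then there exist $n$ and $X_1,\dots,X_N\in\{0,1\}^n$ such that
> $$
> \big|D_{\gamma_j}(X_a,X_b)-\gamma_j\Delta^{j}_{ab}\big|<\varepsilon\qquad\text{for all } j\in[J] \text{ and } a,b\in[N].
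> $$

The proof occupies Appendices A.2 to A.5. Combining the two propositions answers our question.

> **Corollary 1 (Characterization).** Suppose that $c\not\equiv0$ and that $\kappa_\gamma$ is completely positive at the distinct temperatures $\gamma_1,\dots,\gamma_J$. As $X_1,\dots,X_N$ vary, the $J$-tuples of matrices $(D_{\gamma_j}(X_a,X_b))_{a,b}$ form a dense subset of
> $$\gamma_1\mathcal B_N\times\dots\times\gamma_J\mathcal B_N.$$

In particular, allowing real values or unequal lengths does not enlarge the closure. Taking a closure is unavoidable for binary series, since there are only countably many.

**The mechanism.** Consider two series, each made of a pulse of ones between two flat stretches of length $\ell$. Along the flat stretches, a random alignment diffuses over a distance of order $\sqrt\ell$. It can miss the pulses, at a price exponential in their width. It can also match them, at an entropic price $\ell^{-1/2}$. At a width of order $\log\ell$, both options matter.

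Precisely, for a suitable $\ell=\ell(M)$, let $X_i$ have a pulse of width $M+i$, where $i$ ranges over a fixed finite set. We show in Appendix A.4 that, as $M\to\infty$,

$$
e^{-D_\gamma(X_i,X_{i'})/\gamma}\longrightarrow\frac{1+\lambda^{i+i'}}{\sqrt{(1+\lambda^{2i})(1+\lambda^{2i'})}} \tag{2}
$$

for an explicit $\lambda>1$. The series thus behave like the vectors $(1,\lambda^i)$, with one coordinate for each option.

The general construction adds three ingredients. A chain of patterns, each matched only if its predecessor is, provides any number of coordinates. Sparse periodic patterns bring $\lambda$ close to $1$, so that the coordinates can be tuned freely. Finally, the balance between the options holds at one temperature only, which makes the chain invisible at the others.

**The squared Euclidean cost.** For this cost, the negative pair of Cho and Jang (2026) can be amplified until no constraint remains.

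> **Proposition 3 (Squared Euclidean cost).** Let $c(x,y)=\frac12(x-y)^2$ on $\mathbb R$.
>
> 1. At every $\gamma>0$, each of the soft-DTW and sharp divergences attains all of $\mathcal H_N$.
> 2. DTW attains exactly the entrywise non-negative matrices in $\mathcal H_N$.
> 3. The mean-cost divergence attains exactly the matrices of squared Euclidean distances.

The short proof is in Appendix A.6.

**Asymptotic behavior.** For equal lengths, $D_\gamma$ tends to DTW as $\gamma\to0$ and to the mean-cost divergence as $\gamma\to\infty$ (Blondel et al., 2021). The sets $\gamma\mathcal B_N$ likewise connect items 2 and 3 above.

A matrix $\Delta$ with positive off-diagonal entries lies in $\gamma\mathcal B_N$ for all small $\gamma$, because $(e^{-\Delta_{ab}/\gamma})$ is then diagonally dominant and hence completely positive. It lies in $\gamma\mathcal B_N$ for arbitrarily large $\gamma$ exactly when it is a matrix of squared Euclidean distances. One direction is the argument of Schoenberg (1938), and the other holds because Gaussian kernels are completely positive.

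**Comparison with earlier work.** The closest results concern positive definiteness (Cuturi et al., 2007; Cuturi, 2011) and the sign of the divergence on pairs (Blondel et al., 2021; Cho and Jang, 2026). Failures of the triangle inequality are known for DTW (e.g., Lemire, 2009) and for the square root of the Sinkhorn divergence (Lavenant et al., 2024). These works establish or refute particular inequalities, whereas Corollary 1 decides every non-strict inequality between continuous functions of the divergences.

Our proof borrows the expansion over contacts and the renewal method from the theory of polymer pinning (Fisher, 1984; Giacomin, 2007). Pinning at sparse locations was studied by Janvresse et al. (2005). The new step is to use these tools to synthesize a prescribed Gram matrix.

## 4 Consequences

### 4.1 Triangle inequalities

Write $\angle(X,Y)=\arccos e^{-D_\gamma(X,Y)/\gamma}$. When $K_\gamma$ is p.d., this is an angle between unit vectors, so it satisfies the triangle inequality. Nothing stronger is true of three series.

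> **Corollary 2 (Optimal triangle inequality).** Suppose that $c\not\equiv0$ and that $K_\gamma$ is p.d. A triple of angles in $[0,\pi/2)$ is attainable if and only if it satisfies the triangle inequalities. For $t>0$,
> $$
> \sup\{D_\gamma(X,Z):D_\gamma(X,Y)\le t,\ D_\gamma(Y,Z)\le t\}=
> \begin{cases}-\gamma\log(2e^{-2t/\gamma}-1), & t<\frac\gamma2\log2,\\ +\infty, & t\ge\frac\gamma2\log 2.\end{cases}
> $$

The corollaries of this section are proved in Appendix A.7. It follows that a non-decreasing $f$ must be bounded if $f(D_\gamma)$ satisfies the triangle inequality, even up to a constant factor. This excludes every positive power of $D_\gamma$, already for binary series at a fixed temperature.

Three pulses show the unbounded case. By (2), the limiting divergences from $X_0$ to $X_{-i}$ and to $X_i$ are below $\frac\gamma2\log2$. The limiting divergence between $X_{-i}$ and $X_i$ is $\gamma\log\cosh(i\log\lambda)$, which is unbounded in $i$. All three DTW distances are zero.

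### 4.2 Choice of temperature

Soft-DTW is concave and non-increasing in $\gamma$ (Blondel et al., 2021, Proposition 2). No such regularity survives debiasing.

> **Corollary 3 (Independence of temperatures).** Let $c\not\equiv0$ and let $\gamma_1,\dots,\gamma_J$ be distinct.
>
> 1. The vectors $(D_{\gamma_1}(X,Y),\dots,D_{\gamma_J}(X,Y))$, over binary pairs of equal length, are dense in $[0,\infty)^J$.
> 2. For any $J$ orderings of $[N]$, there are a query and $N$ training series such that ranking the latter by $D_{\gamma_j}$ to the query gives the $j$-th ordering, for every $j$.

Without assumptions on the data or its length, the neighbors found at some points of a cross-validation grid therefore do not constrain those found at any other point.

### 4.3 Inequalities beyond positive definiteness

For $N\le4$, every positive semi-definite matrix with non-negative entries is completely positive (Maxfield and Minc, 1962). From five series on, further constraints appear.

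> **Corollary 4 (Five-point inequality).** If $\kappa_\gamma$ is completely positive, then $\Gamma_{ab}=e^{-D_\gamma(X_a,X_b)/\gamma}$ satisfies, with indices modulo $5$,
> $$\sum_{a=1}^5\Gamma_{a,a+1}\le\frac52+\sum_{a=1}^5\Gamma_{a,a+2}.$$
> This does not follow from $\Gamma$ being positive definite with positive entries and unit diagonal.

## 5 Conclusion

For the standard valid costs, the finite geometry of the soft-DTW divergence is that of the Bhattacharyya distance. All of it appears on binary series, independently at different temperatures. Any stronger guarantee must use the length of the series or a model of the data.

Our construction is asymptotic, and we have not determined the shortest length that achieves a given accuracy. We also leave open the exact attainable set, for $N\ge5$, when $\kappa_\gamma$ is p.d. but not completely positive.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1 (Bhattacharyya representation)

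Let $\kappa_\gamma(x,y)=\int_\Omega\psi_x\psi_y$ with $\psi_x\ge0$. On the disjoint union of the product spaces $\Omega^T$, $T\ge1$, define

$$
\Psi_X(\omega_1,\dots,\omega_T)=(1+\sqrt2)^{|X|}\,\mathbb E\Big[\mathbf 1\{|\tilde X|=T\}\prod_{t=1}^T\psi_{\tilde x_t}(\omega_t)\Big]\ge0 .
$$

By (1) and Tonelli's theorem, $K_\gamma(X,Y)=\int\Psi_X\Psi_Y$. Hence $P_X=\Psi_X^2/K_\gamma(X,X)$ has the required property. It remains to check the three examples.

**Two values.** Take two unit vectors in the non-negative quadrant with inner product $\kappa_\gamma(0,1)\in(0,1]$.

**Matched log cost.** Here $\kappa_\gamma=e^{-\delta/\gamma}$. Gaussian kernels are completely positive because

$$e^{-s\|x-y\|^2}\propto\int e^{-2s\|x-\omega\|^2}e^{-2s\|y-\omega\|^2}\,d\omega.$$

**Euclidean norm.** Here $\kappa_\gamma=h(\|x-y\|^2/\gamma^2)$ with $h(t)=1-\tanh(\sqrt t/2)$. The product formula for $\cosh$ gives

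$$
-h'(t)=\frac{1}{4\sqrt t}\prod_{k\ge0}\Big(1+\frac{t}{(2k+1)^2\pi^2}\Big)^{-2}.
$$

This is a limit of products of completely monotone functions, so it is completely monotone. Since $h\ge0$, so is $h$. By Bernstein's theorem, $\kappa_\gamma$ is a mixture of Gaussian kernels, and is therefore completely positive. ∎

### A.2 Expansion over contacts

From here through A.5, series are binary and written as words. Fix $\gamma$ and set

$$
\rho=\kappa_\gamma(0,1)\in(0,1),\qquad\theta=\rho^{-2}-1,\qquad\xi=r\rho .
$$

Then $\kappa_\gamma(x,y)=\rho^x\rho^y(1+\theta xy)$. As $r^{t-1}\rho^t$ is proportional to $\xi^{t-1}$, the factors $\rho^x$ and $\rho^y$ in (1) can be absorbed into the law of the stuttering. From now on, a $0$ receives $t$ copies with probability $(1-r)r^{t-1}$, and a $1$ with probability $(1-\xi)\xi^{t-1}$.

Call $t$ a *contact* if $\tilde x_t=\tilde y_t=1$. Then $K_\gamma(X,Y)=\zeta(X)\zeta(Y)Z(X,Y)$ for a positive function $\zeta$, where

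$$
Z(X,Y)=\mathbb E\big[\mathbf 1\{|\tilde X|=|\tilde Y|\}\,(1+\theta)^{\#\text{contacts}}\big].
$$

The factors $\zeta$ cancel in $D_\gamma$, so we may work with $Z$.

The pair of indices being copied at time $t$ is a Markov chain on cells. Let $g(z,z')$ be the expected number of visits to $z'$ at times $t\ge1$ when the chain is at $z$ at time $0$. It depends only on the letters from $z$ to $z'$, inclusive. Call $(i,j)$ a *contact cell* if $x_i=y_j=1$.

Suppose that $X$ and $Y$ have length $n\ge2$ and begin and end with $0$. We expand $(1+\theta)^{\#\text{contacts}}$ over subsets of the contacts and apply the Markov property:

$$
Z(X,Y)=(1-r)^2\sum_{k\ge0}\theta^k\sum_{z_1,\dots,z_k}\ \prod_{l=0}^{k}g(z_l,z_{l+1}). \tag{3}
$$

Here $z_1,\dots,z_k$ range over contact cells, with repetitions allowed, $z_0=(1,1)$ and $z_{k+1}=(n,n)$. The factor $(1-r)^2$ is the probability that both stutterings stop at the next step.

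We will use the following formula for $g$. Let $z=(i,j)$ and $z'=(i',j')\ne z$, with $i\le i'$ and $j\le j'$. Let $U$ be the total number of copies of $x_i,\dots,x_{i'-1}$, and $V$ that of $y_j,\dots,y_{j'-1}$. If $z'$ is a contact cell, then

$$
g(z,z')=\sum_{h,h'\ge0}\xi^{h+h'}\,\mathbb P(U+h=V+h'), \tag{4}
$$

because $\xi^h$ is the probability of still copying a $1$ at $h$ steps after reaching it. If both letters at $z'$ are $0$, the same formula holds with $r$ in place of $\xi$.

### A.3 Distant blocks

Let $\sigma^2=r/(1-r)^2$ be the variance of the number of copies of a $0$, and let $\tau=(4\pi\sigma^2)^{-1/2}$. Define the *reward* of two binary words by

$$
w_\gamma(u,v)=\frac{\tau}{(1-\xi)^2}\sum_{k\ge1}\theta^k\sum_{z_1,\dots,z_k}\ \prod_{l=1}^{k-1}g(z_l,z_{l+1}),
$$

where the $z_l$ range over the contact cells of $(u,v)$. Appending zeros to $u$ or $v$ does not change it.

> **Lemma 1.** Fix $\gamma$ and $Q$, and let $L\to\infty$. Let
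> $$X=0^{\ell_1}u_1\cdots0^{\ell_Q}u_Q0^{\ell_{Q+1}},\qquad Y=0^{\ell_1}v_1\cdots0^{\ell_Q}v_Q0^{\ell_{Q+1}},$$
> where $\ell_s=L^{1+o(1)}$ and $|u_s|=|v_s|=O(\log^2L)$. Then
> $$
> Z(X,Y)\sim\tau\sum_{T\subseteq[Q]}\ \prod_{s\in T}w_\gamma(u_s,v_s)\prod_{(s,s')}(\ell_{s+1}+\dots+\ell_{s'})^{-1/2}, \tag{5}
> $$
> where the last product is over consecutive elements $s<s'$ of $\{0\}\cup T\cup\{Q+1\}$.

*Proof.* Call a contact cell *crossed* if it pairs a letter of $u_s$ with a letter of $v_{s'}$ for some $s\ne s'$.

**Crossed cells are negligible.** Let $(i,j)$ be crossed, say with $i<j$, so that $j-i\ge L^{1-o(1)}$. Visiting it requires the first $j-1$ letters of $Y$ to receive fewer copies than the first $i$ letters of $X$. The difference between these two totals has mean at least $L^{1-o(1)}$. It is a signed sum of at most $L^{1+o(1)}$ independent geometric variables. By Bernstein's inequality, the visit has probability at most $\exp(-L^{1-o(1)})$.

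Given the sequence of visited cells, the holding times of the chain are independent. Since $\xi^2(1+\theta)=\frac12$, each visited contact cell multiplies the conditional expectation of $(1+\theta)^{\#\text{contacts}}$ by

$$\sum_{t\ge1}(1-\xi^2)\xi^{2(t-1)}(1+\theta)^t=\frac{2-\rho^2}{\rho^2}.$$

There are $O(\log^4L)$ contact cells. The terms of (3) that contain a crossed cell therefore sum to at most $\exp(O(\log^4L)-L^{1-o(1)})$. This is negligible compared with the term $T=\emptyset$ of (5), which is $L^{-1/2+o(1)}$.

**Transitions between blocks.** Let $z$ be a contact cell of $(u_s,v_s)$, or the first cell if $s=0$. Let $z'$ be a contact cell of $(u_{s'},v_{s'})$ with $s'>s$, or the last cell if $s'=Q+1$. Put $\ell=\ell_{s+1}+\dots+\ell_{s'}$.

In (4), $U-V$ is a sum of $\ell-1$ i.i.d. centered integer variables of variance $2\sigma^2$ and span $1$, plus an independent remainder of mean absolute value $O(\log^2L)$. By the local limit theorem, $\sqrt\ell\,\mathbb P(U-V=h)$ is bounded uniformly in $h$ and tends to $\tau$ for each fixed $h$, uniformly in $z$ and $z'$. Dominated convergence in (4) gives

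$$
g(z,z')\sim\frac{\tau}{(1-\xi)^2\sqrt\ell}
$$

uniformly, with $r$ in place of $\xi$ when $z'$ is the last cell.

**Summation.** Group the remaining terms of (3) by the set $T$ of blocks they meet. The blocks are met in increasing order, so each term contains exactly $|T|+1$ transitions of the kind just estimated. All terms are non-negative, so we may substitute these estimates. The sums within blocks then factor into the rewards, which gives (5). ∎

### A.4 Periodic blocks

For $p\ge1$, let $u_{p,M}=(1\,0^{p-1})^M$. The case $p=1$ is a pulse of width $M$.

> **Lemma 2.** There are $\lambda_p(\gamma)>1$ and $C_p(\gamma)>0$ such that, for fixed $i,i'\in\mathbb Z$ and $M\to\infty$,
> $$
> w_\gamma(u_{p,M+i},u_{p,M+i'})\sim C_p(\gamma)\,\frac{\lambda_p(\gamma)^{2M+i+i'}}{\sqrt M}. \tag{6}
> $$
> Moreover, $\lambda_p(\gamma)\to1$ as $p\to\infty$, and $\lambda_1(\gamma)=\dfrac{1-r\rho}{(1-r)\rho}$ is strictly decreasing in $\gamma$.

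*Proof.* Index contact cells by the ranks of their two ones. By periodicity, $g(z,z')=g_p(z'-z)$ for a function $g_p$ on $\mathbb N^2$, where $\mathbb N$ includes $0$. This function is positive, symmetric in its two coordinates, and bounded by the mean holding time $1/(1-\xi^2)$.

**The growth rate.** For $\lambda>1$, let

$$\Phi_p(\lambda)=\theta\sum_{z\in\mathbb N^2}g_p(z)\lambda^{-z_1-z_2}.$$

This function is finite, continuous and strictly decreasing. As $\lambda\to\infty$, it tends to

$$\theta g_p(0)=\frac{\theta\xi^2}{1-\xi^2}=\frac{1-\rho^2}{2-\rho^2}<1.$$

As $\lambda\downarrow1$, it tends to $\theta\sum_{t\ge1}\pi_t^2$, where $\pi_t$ is the probability of copying a $1$ at time $t$ in the infinite periodic word. The index modulo $p$ is an irreducible aperiodic chain, so $\pi_t$ has a positive limit and the sum is infinite. We define $\lambda_p$ as the unique solution of $\Phi_p(\lambda_p)=1$.

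For fixed $z\ne0$, the variable $U-V$ in (4) contains at least $p-1$ independent geometric summands of parameter $r$. Its largest atom therefore tends to $0$ as $p\to\infty$, and so does $g_p(z)$. By dominated convergence, $\Phi_p(\lambda)\to(1-\rho^2)/(2-\rho^2)<1$ for every $\lambda>1$. Hence $\lambda_p\to1$.

For $p=1$, we have $\Phi_1(\lambda)=\theta\sum_{t\ge1}(\xi+(1-\xi)/\lambda)^{2t}$. This equals $1$ exactly when $\xi+(1-\xi)/\lambda=\rho$, which gives the formula for $\lambda_1$. It decreases strictly with $\rho$, and $\rho$ increases strictly with $\gamma$.

**A renewal estimate.** The function $f(z)=\theta g_p(z)\lambda_p^{-z_1-z_2}$ is a probability distribution with support $\mathbb N^2$ and exponential tails. Its mean is $(\mu,\mu)$ for some $\mu>0$, and its covariance $\Lambda$ is nonsingular. Let $G=\sum_{k\ge0}f^{*k}$. A walk with steps drawn from $f$ never returns to a point it has left, so $G\le1/(1-f(0))$.

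We claim that, for some $C>0$,

$$
G(z)\sim C/\sqrt M\quad\text{uniformly for }\|z-(M,M)\|_\infty\le\log^2M. \tag{7}
$$

The lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, §22) gives, uniformly in $z$ and with $d=z-k(\mu,\mu)$,

$$
f^{*k}(z)=\frac{\exp(-d^\top\Lambda^{-1}d/2k)}{2\pi k\sqrt{\det\Lambda}}+O(k^{-3/2}).
$$

Sum this over $|k-M/\mu|\le M^{3/5}$. The errors total $O(M^{-9/10})$. The main terms, multiplied by $\sqrt M$, form a Riemann sum for a Gaussian integral in the variable $(k-M/\mu)/\sqrt M$. The shift of $z$ by $O(\log^2M)$ does not affect its limit. By Chernoff's bound, the other values of $k$ contribute $\exp(-\Omega(M^{1/5}))$. This proves (7).

**The reward.** Put $\bar z=(M+i,M+i')$, and group the terms of the reward by the displacement from the first cell to the last. If this displacement is $\bar z-y$, the first cell has $y_1y_2$ possible positions. Therefore

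$$
w_\gamma(u_{p,M+i},u_{p,M+i'})=\frac{\tau\theta\,\lambda_p^{2M+i+i'}}{(1-\xi)^2}\sum_{(1,1)\le y\le\bar z}y_1y_2\,\lambda_p^{-y_1-y_2}\,G(\bar z-y).
$$

Since $G$ is bounded, the terms with $\|y\|_\infty>\frac12\log^2M$ contribute $o(M^{-1/2})$ to the sum. Applying (7) to the other terms gives (6). ∎

**Proof of (2).** Let $W=w_\gamma(1^M,1^M)$, $\ell=\lceil2W^2\rceil$ and $X_i=0^\ell1^{M+i}0^{\ell}$, with zeros appended to equalize the lengths. Since $M=O(\log\ell)$, Lemma 1 applies with $L=\ell$. Together with Lemma 2, it gives

$$
Z(X_i,X_{i'})\sim\tau\Big(\frac1{\sqrt{2\ell}}+\frac{W\lambda_1^{i+i'}}{\ell}\Big)\sim\frac{\tau}{\sqrt{2\ell}}\big(1+\lambda_1^{i+i'}\big).
$$

Normalizing yields (2) with $\lambda=\lambda_1(\gamma)$. ∎

### A.5 Proof of Proposition 2 (universality)

For a symmetric matrix $\Gamma$ with positive entries, let

$$\mathcal T(\Gamma)_{ab}=-\log\frac{\Gamma_{ab}}{\sqrt{\Gamma_{aa}\Gamma_{bb}}}.$$

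The map $\mathcal T$ is continuous, turns entrywise products into sums, and vanishes on matrices of rank one. The divergence matrix is $\gamma\,\mathcal T\big((Z(X_a,X_b))_{a,b}\big)$.

We build one *segment* for each temperature and concatenate the segments. In the first two steps, we fix $j$ and write $\gamma_*=\gamma_j$. The symbol $\asymp$ means equality up to factors bounded above and below as $L\to\infty$.

**Step 1: rounding the target.** By definition of $\mathcal B_N$, we can write

$$(e^{-\Delta^j_{ab}})_{a,b}=\sum_{s=2}^{Q-1}\nu_s\nu_s^\top,\qquad \nu_s\in[0,1]^N.$$

By Lemma 2, we can choose $p$ so that $\lambda=\lambda_p(\gamma_*)$ is as close to $1$ as we wish. Each $\nu_s$ can thus be approximated arbitrarily well by a vector $\varphi_s$ whose entries are integer powers of $\lambda$.

Set $\varphi_0=\varphi_1=(1,\dots,1)$ and $\varphi_Q=\varphi_{Q-1}$. Let $t_s=1$ for $2\le s\le Q-1$, and let $t_0,t_1,t_Q>0$ be small. By continuity of $\mathcal T$, these choices can be made so that

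$$
\Gamma^j=\sum_{s=0}^Qt_s\varphi_s\varphi_s^\top\qquad\text{satisfies}\qquad\gamma_j\max_{a,b}\big|\mathcal T(\Gamma^j)_{ab}-\Delta^j_{ab}\big|<\varepsilon. \tag{8}
$$

Define $e_s\in\mathbb Z^N$ by $\varphi_s(a)=\lambda^{e_s(a)}\varphi_{s-1}(a)$. Note that $e_1=e_Q=0$. All these quantities stay fixed as $L\to\infty$.

**Step 2: the segment.** Let $p_1=p_Q=1$, and $p_s=p$ for $1<s<Q$. Let $M_s$ be the least positive integer for which

$$W_s(\gamma):=w_\gamma(u_{p_s,M_s},u_{p_s,M_s})\qquad\text{satisfies}\qquad W_s(\gamma_*)\ge\sqrt L\,(\log L)^{-s}.$$

Set $\ell_s=\lceil(W_s(\gamma_*)\,t_{s-1}/t_s)^2\rceil$. By (6),

$$
M_s\sim\frac{\log L}{4\log\lambda_{p_s}(\gamma_*)},\qquad\ell_s\asymp\frac{L}{(\log L)^{2s}},\qquad\frac{W_s(\gamma_*)}{\sqrt{\ell_s}}\to\frac{t_s}{t_{s-1}}. \tag{9}
$$

Let $v_{s,a}$ be the word $u_{p_s,M_s+e_s(a)}$, padded with zeros to the largest of these lengths over $a\in[N]$. The $j$-th segment of $X_a$ is

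$$0^{\ell_1}v_{1,a}\,0^{\ell_2}v_{2,a}\cdots0^{\ell_Q}v_{Q,a}\,0^L.$$

We form $X_a$ by concatenating its $J$ segments, with the *separator* $1^{\lceil\log^2L\rceil}$ between consecutive segments. All the $X_a$ have the same length, and Lemma 1 applies to every pair.

**Step 3: factorization.** Fix any $\gamma\in\{\gamma_1,\dots,\gamma_J\}$. By (6), a separator has reward $\exp(\Omega(\log^2L))$. Adding it to a set $T$ in (5) multiplies the product over gaps by at least $L^{-1/2-o(1)}$. Sets that omit a separator are therefore negligible, and the sum over the other sets factors over the segments.

Within a segment, let $s^-$ denote the predecessor of $s$ in $T\cup\{0\}$. By (9), $\ell_{s^-+1}+\dots+\ell_s\sim\ell_{s^-+1}$. The sum of the gaps after the last selected block is asymptotic to $L$, whatever $T$ is.

Applying (6), we conclude that $(Z(X_a,X_b))_{a,b}$ is, up to a scalar and entrywise factors $1+o(1)$, the entrywise product of one matrix $H$ for each segment, where

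$$
H=\sum_{T\subseteq[Q]}\omega_T\,\phi_T\phi_T^\top,\qquad
\omega_T=\prod_{s\in T}\frac{W_s(\gamma)}{\sqrt{\ell_{s^-+1}}},\qquad
\phi_T(a)=\prod_{s\in T}\lambda_{p_s}(\gamma)^{e_s(a)} .
$$

The vectors $\phi_T$ are positive and do not depend on $L$.

Put $q_s=W_s(\gamma)/\sqrt{\ell_s}$. Let $\operatorname{holes}(T)=\max T-|T|$, with $\operatorname{holes}(\emptyset)=0$. By (9), $\sqrt{\ell_s/\ell_{s^-+1}}\asymp(\log L)^{-(s-s^--1)}$, so

$$
\omega_T\asymp(\log L)^{-\operatorname{holes}(T)}\prod_{s\in T}q_s. \tag{10}
$$

The sets without holes are the initial intervals $\{1,\dots,s\}$, including the empty set. For these, $\omega_T=\prod_{s\in T}q_s$ exactly.

**Step 4: a segment at its own temperature.** Let $\gamma=\gamma_*$. By (9), $q_s\to t_s/t_{s-1}$. By (10), $\omega_T\to0$ whenever $T$ has a hole. For $T=\{1,\dots,s\}$, we have $\omega_T\to t_s/t_0$ and $\phi_T=\varphi_s$. Hence $H\to\Gamma^j/t_0$ and $\mathcal T(H)\to\mathcal T(\Gamma^j)$.

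**Step 5: a segment at another temperature.** Let $\gamma\ne\gamma_*$. By (6) and (9),

$$q_s\asymp\big(\lambda_{p_s}(\gamma)/\lambda_{p_s}(\gamma_*)\big)^{2M_s}.$$

Thus $q_1$ and $q_Q$ are $L^{\alpha+o(1)}$, where $\alpha\ne0$ because $\lambda_1$ is strictly monotone. The other $q_s$ are $L^{\beta+o(1)}$ for a common $\beta$, and satisfy $q_s\asymp1$ if $\beta=0$. In each of the following cases, (10) shows that a single set $T_0$ dominates.

- If $\beta\ne0$, a unique set maximizes the exponent of $L$.
- If $\beta=0$ and $\alpha>0$, the sets maximizing the exponent are those containing $1$ and $Q$. Among them, only $T_0=[Q]$ has no hole.
- If $\beta=0$ and $\alpha<0$, the sets maximizing the exponent are those avoiding $1$ and $Q$. Among them, only $T_0=\emptyset$ has no hole.

Therefore $H/\omega_{T_0}\to\phi_{T_0}\phi_{T_0}^\top$, and $\mathcal T(H)\to0$.

**Conclusion.** By Steps 3 to 5, the divergence matrix at temperature $\gamma_j$ converges to $\gamma_j\mathcal T(\Gamma^j)$ for every $j$. By (8), any sufficiently large $L$ gives the required series. ∎

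### A.6 Proof of Proposition 3 (squared Euclidean cost)

**Additivity.** Given two families $(X_a)$ and $(X'_a)$, consider the series $X_a\,h\,X'_a$, where the single entry $h$ tends to infinity. An alignment that matches the two entries $h$ only with each other splits into an alignment of the first parts and one of the second parts. Every other alignment has cost tending to infinity. Hence DTW, the soft-DTW divergence and the sharp divergence each converge to the sum of their values on the two families. Their attainable sets are thus closed under addition.

**Item 1.** Theorem 1 of Cho and Jang (2026) provides two scalar series of length $10$ and a temperature at which both the soft-DTW and sharp divergences are negative. Multiplying the series by $s$ and the temperature by $s^2$ multiplies both divergences by $s^2$, so such a pair exists at every temperature.

Moving one series continuously to the other produces all sufficiently small negative values. Series of length one produce all non-negative values. By additivity, every real $t$ is attainable for $N=2$.

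For $I\subseteq[N]$, let $\delta_I\in\mathcal H_N$ have entry $1$ when exactly one of $a,b$ lies in $I$, and entry $0$ otherwise. Giving one series of a pair to the indices in $I$ and the other series to the rest shows that every $t\delta_I$ is attainable. These matrices span $\mathcal H_N$, because $\delta_{\{a\}}+\delta_{\{b\}}-\delta_{\{a,b\}}$ equals $2$ on the pair $\{a,b\}$ and $0$ elsewhere.

**Item 2.** Fix $a\ne b$ and $t\ge0$, and let $\eta=\sqrt{2t/k}$. Let $X_a$ consist of $k$ entries $\eta$ followed by a zero, and let $X_b$ consist of $k+1$ zeros. Let every other series consist of one entry $\eta$ followed by $k$ zeros. The DTW distance is $t$ on the pair $\{a,b\}$ and at most $t/k$ on all other pairs. Letting $k\to\infty$ and using additivity gives every non-negative matrix.

**Item 3.** For length $n$, the mean-cost divergence equals $\frac12(X-Y)^\top E(X-Y)$, where $E_{ij}$ is the fraction of alignments that pass through $(i,j)$. This fraction is proportional to $\mathrm{Del}(i-1,j-1)\,\mathrm{Del}(n-i,n-j)$, where

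$$\mathrm{Del}(i,j)=\sum_k\binom ik\binom jk2^k$$

is the Delannoy number. The matrix of binomial coefficients is invertible, so both factors are strictly positive definite matrices. By the Schur product theorem, so is $E$. The divergence is therefore a squared Euclidean distance on $\mathbb R^n$, and any $n\ge N$ realizes every Euclidean configuration of $N$ points. ∎

### A.7 Proofs of Corollaries 2 to 4

**Corollary 2.** Necessity is the triangle inequality on the unit sphere. Conversely, three angles in $[0,\pi/2)$ that satisfy the triangle inequalities are the angles between three unit vectors. Their Gram matrix has positive entries, so it is completely positive (Maxfield and Minc, 1962). Proposition 2 then applies.

For the supremum, let $\alpha=\arccos e^{-t/\gamma}$. We have $\angle(X,Z)\le2\alpha$, and every triple $(\alpha',\alpha',2\alpha')$ with $\alpha'<\min(\alpha,\pi/4)$ is attainable. The formula follows from $\cos2\alpha=2e^{-2t/\gamma}-1$. ∎

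**Corollary 3.** Item 1 is Proposition 2 with $N=2$, since two distributions can be at any Bhattacharyya distance.

For item 2, represent the query by the unit vector $(1,0)$. Represent the training series of rank $k$ in the $j$-th ordering by $(\cos(k/N),\sin(k/N))$. These vectors are non-negative and have positive inner products, so they define a matrix $\Delta^j\in\mathcal B_{N+1}$ with the required strict ranking. Apply Proposition 2 with small $\varepsilon$. ∎

**Corollary 4.** Horn's quadratic form

$$\sum_a\nu_a^2-2\sum_a\nu_a\nu_{a+1}+2\sum_a\nu_a\nu_{a+2}$$

is non-negative on $[0,\infty)^5$ (Hall and Newman, 1963). By Proposition 1, $\Gamma$ is a sum of matrices $\nu\nu^\top$ with $\nu\ge0$. Summing the form over these vectors gives the inequality.

Now take the matrix with unit diagonal, $\Gamma_{a,a\pm1}=0.6$ and $\Gamma_{a,a\pm2}=0$. It violates the inequality, and its smallest eigenvalue is $1-1.2\cos(\pi/5)>0$. Both facts persist when the zeros are replaced by small positive numbers. ∎

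## References

A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

A. Bhattacharyya. On a measure of divergence between two statistical populations defined by their probability distributions. *Bulletin of the Calcutta Mathematical Society*, 35, 1943.

M. Blondel, A. Mensch, and J.-P. Vert. Differentiable divergences between time series. In *Proc. of AISTATS*, 2021. arXiv:2010.08354.

Y. Cho and J. Jang. Better than a perfect match? When soft-DTW divergences reward distortion. arXiv:2612.28056, 2026.

M. Cuturi. Fast global alignment kernels. In *Proc. of ICML*, 2011.

M. Cuturi and M. Blondel. Soft-DTW: a differentiable loss function for time-series. In *Proc. of ICML*, 2017.

M. Cuturi, J.-P. Vert, Ø. Birkenes, and T. Matsui. A kernel for time series based on global alignments. In *Proc. of ICASSP*, 2007.

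M. E. Fisher. Walks, walls, wetting, and melting. *Journal of Statistical Physics*, 34, 1984.

G. Giacomin. *Random Polymer Models*. Imperial College Press, 2007.

M. Hall and M. Newman. Copositive and completely positive quadratic forms. *Proceedings of the Cambridge Philosophical Society*, 59, 1963.

É. Janvresse, T. de la Rue, and Y. Velenik. Pinning by a sparse potential. *Stochastic Processes and their Applications*, 115, 2005.

H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.

D. Lemire. Faster retrieval with a two-pass dynamic-time-warping lower bound. *Pattern Recognition*, 42, 2009.

J. E. Maxfield and H. Minc. On the matrix equation $X'X=A$. *Proceedings of the Edinburgh Mathematical Society*, 13, 1962.

H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 26, 1978.

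I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.

Tanaka, 2026. Cited as reported in Cho and Jang (2026, §8).
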